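\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{property}[theorem]{Property}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\HH}{\mathbb H}
\newcommand{\calP}{\mathcal P}
\newcommand{\calF}{\mathcal F}
\newcommand{\calU}{\mathcal U}
\newcommand{\calD}{\mathcal D}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{\bf Uniqueness of solutions for signum attitude protocols\\
and analytic relay systems with nonsymmetric gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
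The component-wise signum protocol for attitude synchronization leads to an inclusion $\dot x\in f(x)-L(x)\partial V(x)$ in which $L$ is positive definite but not symmetric. Solutions of such inclusions can branch even when $f$ is infinitely differentiable. We prove that they are unique forward in time whenever $f$ and $L$ are real analytic and $V$ is a convex semialgebraic function of an analytic map. Hence the attitude protocol has exactly one Filippov solution, on every undirected graph, as long as all rotation angles stay below $\pi$. Uniqueness also follows for analytic relay and unit-vector systems with a positive definite decoupling matrix, and for analytic systems with positive definite oblique reflection in a convex semialgebraic set. Three examples show the limits of the result.
\end{abstract}

\section{Introduction}

Signum feedback brings a network to agreement in finite time from very coarse measurements \cite{Cortes,Chen}. Wei, Zhang, Adaldo, Hu and Johansson \cite{Wei} carried this idea to rigid bodies. Each body compares its axis-angle coordinates with those of its neighbors and uses the signs as its angular velocity. For initial rotations near the identity, they proved that every Filippov solution synchronizes in finite time. Signum protocols on $SO(3)$ have been developed further in \cite{Wei2,WangRen}.

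The analysis in \cite{Wei} allows for many solutions from one initial state. It therefore does not say whether the protocol determines the attitude at which the bodies meet, or whether two accurate implementations produce nearly the same motion. A node-wise variant of the protocol does have many solutions \cite[Example 1]{Wei2}. The difficulty is that the kinematic matrix multiplying the signs is positive definite but not symmetric. The same structure is the classical sufficient condition for a stable multi-input sliding mode \cite{Utkin}, so the question concerns a large part of discontinuous control.

With a symmetric matrix, uniqueness follows from monotonicity \cite{Brezis,Stewart}. A single switching surface is covered by \cite{Filippov,Pogromsky}. Without symmetry, counterexamples are known for time-dependent inputs, including smooth ones \cite{Mandelbaum,Bernard,Stewart}. For analytic or linear systems, the results of \cite{Schaft,Lootsma} give uniqueness among solutions that stay in one mode for a positive time after each event. This does not exclude a solution that leaves a point by switching infinitely often, and such solutions occur even in linear relay systems of relative degree three \cite{Pogromsky}.

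In this paper we prove uniqueness among all absolutely continuous solutions of
\[
\dot x\in f(x)-L(x)\,\partial(\phi\circ h)(x),
\]
where $f,L,h$ are real analytic, $L+L^\top$ is positive definite, and $\phi$ is convex and semialgebraic (Theorem~\ref{th:main}). The switching surfaces may be curved and linearly dependent, as happens on graphs with cycles, and $\phi$ need not be polyhedral. We know of no earlier general result of this kind, even for affine $f$, constant $L$ and $\phi=\|\cdot\|_1$.

The plan of the proof is the one Ballard used for impact mechanics \cite{Ballard}: construct a formal solution, turn it into a true solution, and compare every other solution with it. The comparison uses a relative energy in the spirit of \cite{Dafermos}. Our formal series has fractional exponents and is not known to converge. The main new step is to estimate the relative energy inside a field of series and to transfer finitely many of the resulting inequalities to real trajectories.

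Section~\ref{s:pre} collects the tools, and Section~\ref{s:model} sets up the model. The main theorem is proved in Section~\ref{s:main} and applied in Section~\ref{s:cons}. Section~\ref{s:ex} contains the examples, and Section~\ref{s:end} concludes.

\textbf{Notation}. We write $\|\cdot\|$ for the Euclidean norm and $a\cdot b$ for the inner product. A square matrix $A$, symmetric or not, is \emph{positive definite} if $z\cdot Az>0$ for all $z\ne0$. For $a\in\R^3$, the matrix $\hat a$ satisfies $\hat ab=a\times b$, and $\vee$ is the inverse of $a\mapsto\hat a$. The function $\sign$ acts component-wise. Analytic means real analytic.

\section{Preliminaries}\label{s:pre}

A \emph{solution} of a differential inclusion is a locally absolutely continuous function that satisfies it for almost all $t$. Let $\calF$ denote the Filippov set-valued map and $\partial$ the generalized gradient. For continuous $f,L$ and locally Lipschitz $V$ we have $\calF[f-L\nabla V]=f-L\,\partial V$ \cite{Paden}. If $V=\phi\circ h$ with $\phi$ convex and $h$ of class $C^1$, then $\partial V=Dh^\top\partial\phi(h)$ \cite{Clarke}. If $V$ is convex and $x(\cdot)$ is absolutely continuous, then for almost all $t$ \cite{Brezis},
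\begin{equation}\label{e:realchain}
\tfrac{d}{dt}V(x(t))=\xi\cdot\dot x(t)\qquad\text{for all }\xi\in\partial V(x(t)).
\end{equation}

A set is \emph{semialgebraic} if it is a finite union of sets given by finitely many polynomial equations and inequalities. It is \emph{definable} if it can be described by a first-order formula in which polynomials and restrictions of analytic functions to compact boxes may appear. These are the globally subanalytic sets. A map is semialgebraic or definable if its graph is.

Let $\HH$ be the field of formal series $u=\sum_{a\in\mathbb Q}u_a\tau^a$ with real coefficients and well-ordered support. Let $\K\subset\HH$ consist of the series that have only finitely many terms below each exponent. Both fields are ordered by the sign of the leading coefficient, so $\tau$ is a positive infinitesimal. The field $\K$ is complete, and finite sums are dense in it.

For a vector $u$ of series, $\ord u$ is the least exponent that occurs, with $\ord 0=\infty$. We write $u=O(w)$ if $\ord u\ge\ord w$, and $u=o(w)$ if $u=0$ or $\ord u>\ord w$. A prime denotes termwise differentiation in $\tau$. Thus
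\begin{equation}\label{e:euler}
\tau u'=(\ord u)\,u+o(u)\qquad(u\ne0).
\end{equation}

\begin{property}[\cite{BCR,DMM,DM}]\label{p:tame}
\leavevmode
\begin{enumerate}
\item The fields $\HH$ and $\K$ are real closed. Semialgebraic sets and maps extend to them, and every first-order statement about such objects that holds over $\R$ holds over both fields.
\item The same is true over $\K$ for definable sets and maps. At an infinitesimal argument, an analytic function is evaluated by its Taylor series.
\item A definable set is a finite union of analytic cells, which can be chosen so that a given definable map is analytic on each. The cells are semialgebraic if the data are. A cell is the graph of an analytic map over a connected open set in some of the coordinates. A definable subset of $\R^k$ with empty interior has dimension less than $k$.
\item A subset of $\K$ that is definable with parameters in $\K$ is a finite union of points and intervals. A definable real function of small $t>0$ is given by a convergent Puiseux series.
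\end{enumerate}
\end{property}

Item 2 follows from \cite[Section 2]{DMM}, because $\K$ is a subfield of $\HH$ that is closed under roots of positive elements and under restricted analytic functions. We call the use of items 1 and 2 \emph{transfer}. In particular, a definable condition on $t$ that holds at $t=\tau$ holds for all small real $t>0$.

\begin{lemma}\label{l:chain}
\leavevmode
\begin{enumerate}
\item Let $F$ be definable and $C^1$ on an open definable set, and let $u$ be a point of that set over $\K$. Then $F(u)'=\nabla F(u)\cdot u'$.
\item Let $\phi:\R^p\to\R$ be convex and semialgebraic, $u\in\HH^p$ and $\sigma\in\partial\phi(u)$. Then $\phi(u)'=\sigma\cdot u'$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If $u$ is a finite sum, the two sides are the Puiseux expansions of the two sides of the ordinary chain rule for $t\mapsto F(u(t))$. The general case follows by density and continuity.

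2. Take a semialgebraic set of least dimension whose extension contains $u$. We may assume that it is a cell $\Psi(\calU)$, where $\calU$ is open and connected and both $\Psi$ and $\phi\circ\Psi$ are analytic and semialgebraic. Write $u=\Psi(w)$. By minimality, $w$ lies in no lower-dimensional semialgebraic subset of $\calU$.

Let $N$ be $\phi\circ\Psi$ or a component of $\Psi$. Choose a nonzero polynomial $P$, of least degree in its last variable, such that $P(\cdot,N(\cdot))\equiv0$. Its derivative in the last variable does not vanish identically on the graph of $N$, so it does not vanish at $(w,N(w))$. Differentiating $P(w,N(w))=0$, once with respect to $\tau$ and once with respect to $w$, gives $N(w)'=\nabla N(w)\cdot w'$. Finally, $\phi\circ\Psi-\sigma\cdot\Psi$ is minimal at $w$, so $\nabla(\phi\circ\Psi)(w)=D\Psi(w)^\top\sigma$ by transfer. The claim follows.
\end{proof}

\section{Basic model}\label{s:model}

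Consider $n$ rigid bodies that communicate over an undirected graph with edge set $\mathcal E$ and neighbor sets $N_i$. The axis-angle vector $x_i$ of body $i$ obeys $\dot x_i=L_{x_i}\omega_i$, where
\[
L_{x_i}=I+\frac{\hat x_i}{2}+\Big(1-\frac{\|x_i\|}{2}\cot\frac{\|x_i\|}{2}\Big)\frac{\hat x_i^2}{\|x_i\|^2}.
\]
This matrix is analytic for $\|x_i\|<2\pi$ and satisfies $x_i^\top L_{x_i}=x_i^\top$. The eigenvalues of its symmetric part are $1$ and $\frac{\|x_i\|}{2}\cot\frac{\|x_i\|}{2}$, so it is positive definite for $\|x_i\|<\pi$. It is symmetric only at $x_i=0$. We study the protocols
\begin{equation}\label{e:protocol}
\omega_i=\sum_{j\in N_i}\nabla\psi(x_j-x_i),
\end{equation}
where $\psi:\R^3\to\R$ is even, convex and semialgebraic. The choice $\psi=\|\cdot\|_1$ is the protocol of \cite{Wei}, and $\psi=\|\cdot\|$ gives the direction-preserving signum. The choice $\psi(a)=\sum_k|a_k|^{1+\alpha}$, with rational $\alpha\in(0,1)$, gives the usual continuous non-Lipschitz protocols. In each case the Filippov inclusion is $\dot x\in-L_x\partial V(x)$, with $L_x=\mathrm{diag}(L_{x_i})$ and $V(x)=\sum_{\{i,j\}\in\mathcal E}\psi(x_i-x_j)$.

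More generally, we consider on an open set $\Omega\subset\R^d$ the inclusion
\begin{equation}\label{e:main}
\dot x\in f(x)-L(x)\,\partial V(x),\qquad V=\phi\circ h.
\end{equation}

\begin{assumption}\label{a:main}
The maps $f:\Omega\to\R^d$, $L:\Omega\to\R^{d\times d}$ and $h:\Omega\to\R^p$ are analytic. The matrix $L(x)$ is positive definite at every point. The function $\phi:\R^p\to\R$ is convex and semialgebraic.
\end{assumption}

Uniqueness is a local matter, so we place the initial state at the origin and make some normalizations. Let $h_N$ be the Taylor polynomial of $h$ of degree $N\ge1$. On a small open ball $B$ about the origin, $f$, $L$ and $h$ are definable, and $h$ and all $h_N$ are uniformly bounded in $C^2$. Hence there is $\mu$ such that, for $x,\tilde x\in B$ and $\sigma\in\partial\phi(h(x))$,
\[
\phi(h(\tilde x))\ge\phi(h(x))+\sigma\cdot Dh(x)(\tilde x-x)-\tfrac\mu2\|\tilde x-x\|^2,
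\]
and the same holds for each $h_N$. Replace $h$ by $(h,x)$, add $\frac\mu2\|x\|^2$ to $\phi$, and replace $f$ by $f+\mu Lx$. This does not change \eqref{e:main}. We may therefore assume that $V$ and all $V_N=\phi\circ h_N$ are convex on $B$.

Fix $c,\Lambda,\kappa>0$ such that, for $x,y\in B$, $\xi\in\partial V(x)$, $\eta\in\partial V(y)$ and $z\in\R^d$,
\begin{equation}\label{e:const}
\begin{gathered}
z\cdot L(x)z\ge c\|z\|^2,\qquad\|L(x)\|\le\Lambda,\qquad\|f(x)-L(x)\xi\|\le\kappa-1,\\
\|f(x)-f(y)-(L(x)-L(y))\eta\|\le\Lambda\|x-y\|.
\end{gathered}
\end{equation}
Set $\varepsilon=c/(2\Lambda+1)^2$. Lemma~\ref{l:chain} gives, for infinitesimal $x\in\K^d$,
\begin{equation}\label{e:formalchain}
V(x)'=\xi\cdot x'\qquad\text{for all }\xi\in\partial V(x).
\end{equation}

\section{Uniqueness of solutions}\label{s:main}

\subsection{A formal solution}

With $M=L^{-1}$ and $g=Mf$, the inclusion reads $\Theta(y)\in\partial V(y)$, where
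\[
\Theta(y)=g(y)-M(y)y'.
\]
The matrix $M_0=M(0)$ is positive definite. Suppose that $\ord y_1,\ord y_2\ge1$, and put $z=y_1-y_2$. Then $M(y_1)-M_0=O(\tau)$ and $y_2'=O(1)$. Together with \eqref{e:euler}, this gives
\begin{equation}\label{e:theta}
\Theta(y_1)-\Theta(y_2)=-M_0z'+O(z),\qquad
z\cdot(\Theta(y_1)-\Theta(y_2))\le-c_0\|z\|^2/\tau
\end{equation}
for a real $c_0>0$. These relations hold over $\K$, and over $\HH$ if $M$ and $g$ are polynomial.

We first solve the inclusion in $\HH$. The next lemma will show that the exponents of the solution do not accumulate. Results of this type are due to Grigoriev and Singer \cite{GS} and van der Hoeven \cite{Hoeven}; we include a proof of the case we need.

\begin{lemma}\label{l:discrete}
Let $u\in\HH$ and $Ju=(u,\vartheta u,\dots,\vartheta^du)$, where $\vartheta=\tau\,d/d\tau$. If $P(Ju)=0$ for a nonzero polynomial $P$ with coefficients in $\R[\tau]$, then $u\in\K$.
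\end{lemma}

\begin{proof}
Suppose not. Then the first exponents $a_1<a_2<\cdots$ of $u$ converge to a real number $a$. For a polynomial $Q$, write $Q(Ju+E)=\sum_kQ_k(E)$, where $Q_k$ is homogeneous of degree $k$ in $E$. Let $\ord Q_k$ be the least order of its coefficients.

Let $m$ be the largest index that minimizes $\ord P_k+ka$. Since $P_0=0$, we have $m\ge1$. Put $b=\ord P_m$, and choose a monomial of $P_m$ whose coefficient has order $b$. Differentiate $P$ with respect to $m-1$ of the $m$ factors of this monomial, and call the result $Q$. Then $\ord Q_k\ge\ord P_{k+m-1}$, with equality for $k=1$. Therefore
\[
\ord Q_0\ge b+a,\qquad\ord Q_1=b,\qquad\ord Q_k+ka>b+a\quad(k\ge2).
\]
Write $Q_1=\tau^b\ell+\tilde Q_1$, where $\ell$ is a nonzero real linear form and $\ord\tilde Q_1>b$.

Let $u^{(j)}$ be the sum of the terms of $u$ with exponent below $a_j$, and put $E=J(u^{(j)}-u)$. Then $\ord E\ge a_j$, so for large $j$
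\[
\ord\big(Q(Ju^{(j)})-\tau^b\ell(E)\big)\ge b+a.
\]
Now $Q(Ju^{(j)})$ is a finite sum. On the other hand, for $i\ge j$ the coefficient of $\tau^{b+a_i}$ in $\tau^b\ell(E)$ is $-u_{a_i}\ell(1,a_i,\dots,a_i^d)$. This vanishes for at most $d$ indices $i$, which is a contradiction.
\end{proof}

\begin{lemma}\label{l:algebraic}
Let $V:\R^d\to\R$ be convex and semialgebraic, and let $M,g$ be polynomial with $M_0$ positive definite. Then there is $y\in\K^d$ with $\ord y\ge1$ and $\Theta(y)\in\partial V(y)$.
\end{lemma}

\begin{proof}
Call $(y,\eta)\in\HH^{2d}$ \emph{admissible} if $\ord y\ge1$ and $\eta\in\partial V(y)$. Its \emph{residual} is $\rho=\eta-\Theta(y)$, and its \emph{accuracy} is $1+\ord\rho\ge1$. Admissible pairs exist, with $y=0$. For two of them, \eqref{e:theta} and the monotonicity of $\partial V$ give $z\cdot(\rho_1-\rho_2)\ge c_0\|z\|^2/\tau$, where $z=y_1-y_2$. Hence $\ord z$ is at least the smaller of the two accuracies.

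Let $a\in[1,\infty]$ be the supremum of all accuracies. Choose admissible pairs $(y_j,\eta_j)$ whose accuracies $a_j$ are nondecreasing and tend to $a$. For $i\ge j$, the series $y_i$ and $y_j$ agree below the exponent $a_j$. So there is $y\in\HH^d$ with $\ord(y-y_j)\ge a_j$ for all $j$.

Put $\lambda=a$ if $a$ is finite, and $\lambda=1$ otherwise. For a real positive definite matrix $A$, the operator $A+\partial V$ is maximal and strongly monotone, hence onto. By transfer, there are $z$ and $\eta\in\partial V(y+z)$ with
\[
\lambda M_0z/\tau+\eta=\Theta(y).
\]
Put $u=y+z-y_j$. Then
\[
\lambda M_0u/\tau+(\eta-\eta_j)=\lambda M_0(y-y_j)/\tau+\Theta(y)-\Theta(y_j)-\rho_j.
\]
The right side has order at least $a_j-1$. Taking the inner product with $u$ and using monotonicity, we get $\ord u\ge a_j$. As $j$ is arbitrary, $\ord z\ge a$. Thus $(y+z,\eta)$ is admissible, and by \eqref{e:theta} its residual is
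\[
M_0(z'-\lambda z/\tau)+O(z).
\]
If $a$ were finite, this would have order greater than $a-1$, contrary to the definition of $a$. So $a=\infty$, $z=0$ and $\Theta(y)\in\partial V(y)$.

It remains to prove that $y\in\K^d$. By Lemma~\ref{l:chain}, the vector $w=y'$ satisfies
\[
\eta:=g(y)-M(y)w\in\partial V(y),\qquad(\xi-\eta)\cdot w=0\quad\text{for all }\xi\in\partial V(y).
\]
Two solutions $w_1,w_2$ of this condition satisfy $(w_1-w_2)\cdot M(y)(w_1-w_2)=0$, so they coincide. Being the only solution of a semialgebraic condition with parameter $y$, the vector $y'$ is algebraic over $\R(y)$. Consequently, the algebraic closure of $\R(\tau,y)$ in $\HH$ is closed under differentiation. Its transcendence degree over $\R(\tau)$ is at most $d$. Hence Lemma~\ref{l:discrete} applies to each component of $y$.
\end{proof}

\begin{lemma}\label{l:formal}
Under Assumption~\ref{a:main}, there are $y,\eta\in\K^d$ with $\|y\|\le\kappa\tau$, $\eta\in\partial V(y)$ and $y'=f(y)-L(y)\eta$.
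\end{lemma}

\begin{proof}
Extend $V_N$ from $B$ to a convex semialgebraic function on $\R^d$ by the formula $\inf_{q\in B}\{V_N(q)+\ell\|x-q\|\}$, where $\ell$ is a Lipschitz constant of $V_N$. Apply Lemma~\ref{l:algebraic} to this function and to the Taylor polynomials of $M$ and $g$ of degree $N$. We obtain $y_N\in\K^d$ with $\ord y_N\ge1$, and $\eta_N\in\partial V_N(y_N)$ with $\eta_N=\Theta(y_N)+O(\tau^N)$.

Let $N'\ge N$ and $z=y_N-y_{N'}$. At both points $V_N-V_{N'}=O(\tau^N)$. The two subgradient inequalities and \eqref{e:theta} therefore give
\[
-O(\tau^N)\le z\cdot(\eta_N-\eta_{N'})\le-c_0\|z\|^2/\tau+O(\tau^N).
\]
So $\ord z\ge(N+1)/2$. Hence $y_N$ converges to some $y\in\K^d$, and $\eta_N$ converges to $\eta=\Theta(y)$.

For $\ord x\ge1$, we can pass to the limit in $V_N(x)\ge V_N(y_N)+\eta_N\cdot(x-y_N)$. These points $x$ form a neighborhood of $y$, so $\eta\in\partial V(y)$ by convexity. Finally, $\|y'\|\le\kappa-1$ by \eqref{e:const}, and thus $\|y\|\le\kappa\tau$.
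\end{proof}

\subsection{The relative energy}

A \emph{jet} is a tuple $(t,y,\eta,\dot y,\dot\eta)$ with $t>0$, $y\in B$, $\|y\|\le\kappa t$ and $\eta\in\partial V(y)$. Here $\dot y$ and $\dot\eta$ are free vectors. Given a jet, a point $x\in B$ and $\xi\in\partial V(x)$, put $z=x-y$, $\zeta=\xi-\eta$ and
\[
D=V(x)-V(y)-\eta\cdot z,\qquad W=D+\varepsilon\|z\|^2/t,\qquad\Delta=\zeta\cdot\dot y-\dot\eta\cdot z.
\]
By convexity,
\begin{equation}\label{e:D}
0\le D\le\zeta\cdot z.
\end{equation}
We say that the jet has \emph{property $\calP(\lambda,b)$} if
\[
t\Delta\le\lambda W+\varepsilon\|z\|\|\zeta\|\qquad\text{for all }(x,\xi)\text{ with }\|x\|\le\kappa t\text{ and }W\ge t^b.
\]
Here $\lambda$ is real, and $b$ is rational or $\infty$, with the convention $t^\infty=0$. For fixed $\lambda$ and $b$, this is a definable condition on the jet. The next lemma explains its use.

\begin{lemma}\label{l:compare}
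There are $t_1,C_1>0$ with the following property. On a subinterval of $(0,t_1)$, let $y,\eta$ be $C^1$ curves that form a jet with their derivatives at each time, and put $r=\dot y-f(y)+L(y)\eta$. Let $x$ be a solution of \eqref{e:main} with $\|x(t)\|\le\kappa t$. Then, at almost every time at which the jet has $\calP(\lambda,b)$ and $W\ge t^b$,
\[
t\dot W\le\lambda W+C_1t\|r\|^2.
\]
\end{lemma}

\begin{proof}
Take $t_1$ so small that $\|x\|\le\kappa t_1$ implies $x\in B$. Write $\dot x=f(x)-L(x)\xi$. By \eqref{e:const}, $\dot z=-L(x)\zeta+e$ with $\|e\|\le\Lambda\|z\|+\|r\|$. By \eqref{e:realchain}, $\dot D=\Delta+\zeta\cdot\dot z$. Hence
\[
t\dot W=t\Delta+t\zeta\cdot\dot z+2\varepsilon z\cdot\dot z-\varepsilon\|z\|^2/t.
\]
With $\alpha=\sqrt t\,\|\zeta\|$ and $\beta=\|z\|/\sqrt t$, we obtain
\[
t\dot W-\lambda W\le-c\alpha^2-\varepsilon\beta^2+(2\Lambda+1)\varepsilon\alpha\beta
+(\alpha+2\varepsilon\beta)(\Lambda t\beta+\sqrt t\,\|r\|).
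\]
By the choice of $\varepsilon$, the third term is at most $\frac12(c\alpha^2+\varepsilon\beta^2)$. For small $t$, Young's inequality bounds the last term by $\frac12(c\alpha^2+\varepsilon\beta^2)+C_1t\|r\|^2$.
\end{proof}

The following lemma is the key estimate. It holds for every formal curve in the graph of $\partial V$, whether or not the curve solves the inclusion.

\begin{lemma}\label{l:key}
Let $y,\eta\in\K^d$ satisfy $\|y\|\le\kappa\tau$ and $\eta\in\partial V(y)$. Then the jet $(\tau,y,\eta,y',\eta')$ has $\calP(b-\frac12,b)$ for every rational $b\ge1$. It also has $\calP(C,\infty)$ for some positive integer $C$.
\end{lemma}

\begin{proof}
Let $x\in\K^d$ with $\|x\|\le\kappa\tau$, and let $\xi\in\partial V(x)$. Since $x$ is itself a series, we can differentiate it. By \eqref{e:formalchain},
\[
\tau\Delta=\tau D'-\zeta\cdot\tau z'.
\]
If $z=0$, then $D=0$ and $\Delta=0$, and there is nothing to prove.

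Otherwise, put $\nu=\ord W$. We have $\ord z\ge1$, and $\nu\ge1$ by \eqref{e:D}. From \eqref{e:euler} and \eqref{e:D},
\[
\zeta\cdot\tau z'=(\ord z)\,\zeta\cdot z+o(\|z\|\|\zeta\|)\ge D-\varepsilon\|z\|\|\zeta\|.
\]
Moreover, $\tau D'=\nu D+o(W)$. Indeed, this is \eqref{e:euler} if $\ord D=\nu$, and otherwise both $D$ and $\tau D'$ are $o(W)$. Since $0\le D\le W$, it follows that
\begin{equation}\label{e:key}
\tau\Delta\le(\nu-1)D+o(W)+\varepsilon\|z\|\|\zeta\|\le(\nu-\tfrac12)W+\varepsilon\|z\|\|\zeta\|.
\end{equation}
If $W\ge\tau^b$, then $\nu\le b$. This proves the first claim.

For the second claim, consider the set of all ratios $(\tau\Delta-\varepsilon\|z\|\|\zeta\|)/W$ with $z\ne0$. By \eqref{e:key}, each of them is less than some real number. By Property~\ref{p:tame}, the set is a finite union of points and intervals, so it has a supremum in $\K\cup\{+\infty\}$. If this supremum exceeded every real number, then so would some element of the set. Hence the set is bounded above by an integer.
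\end{proof}

\subsection{From the formal solution to all solutions}

\begin{lemma}\label{l:true}
There are $\delta>0$, a positive integer $C$ and analytic curves $y^*,\eta^*$ on $(0,\delta)$ such that:
\begin{enumerate}
\item $\eta^*\in\partial V(y^*)$, $\dot y^*=f(y^*)-L(y^*)\eta^*$ and $\|y^*(t)\|\le\kappa t$;
\item at every time, their jet has $\calP(C,\infty)$, and has $\calP(b-\frac12,b)$ for all $b\in\frac14\mathbb Z\cap[1,C+1]$;
\item the vector $\sign h(y^*(t))$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $y,\eta$ from Lemma~\ref{l:formal}, and the corresponding $C$ from Lemma~\ref{l:key}.

\emph{Step 1: reduction to a differential equation.}
Let $Z$ be the set of $x\in B$ for which some $E\in\partial V(x)$ satisfies
\[
(\xi-E)\cdot(f(x)-L(x)E)=0\qquad\text{for all }\xi\in\partial V(x).
\]
As $L$ is positive definite, this vector $E=E(x)$ is unique. So $E$ and $X=f-LE$ are definable maps on $Z$. By \eqref{e:formalchain}, we have $y\in Z$, $\eta=E(y)$ and $y'=X(y)$.

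Take a definable set of least dimension whose extension contains $(\tau,y)$. We may assume that it is an analytic cell in $(0,\infty)\times Z$ on which $E$ is analytic. Since $\tau$ is not real, the first coordinate is not constant on the cell. So the cell has the form
\[
\{(t,\Psi(t,w)):(t,w)\in\calU\},
\]
where $\calU$ is open and $w=\pi\Psi(t,w)$ for a coordinate projection $\pi$. Put
\[
H=E\circ\Psi,\qquad F=\pi X\circ\Psi,\qquad\calD=\partial_t+F\cdot\nabla_w,\qquad w^\circ=\pi y.
\]
At the point $(\tau,w^\circ)$ we have $F=(w^\circ)'$. Lemma~\ref{l:chain} then gives $\calD\Psi=y'$ and $\calD H=\eta'$ at that point. Hence the following finitely many definable conditions hold at $(\tau,w^\circ)$:
\begin{itemize}
\item $\calD\Psi=X\circ\Psi$ and $\|\Psi\|\le\kappa t$;
\item the jet $(t,\Psi,H,\calD\Psi,\calD H)$ has the properties listed in item 2;
\item $\sign h(\Psi)=\sign h(y)$.
\end{itemize}
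By minimality of the dimension, $(\tau,w^\circ)$ lies in the interior of the set where these conditions hold. Replace $\calU$ by that interior. Then every solution of
\begin{equation}\label{e:ode}
\dot w=F(t,w)
\end{equation}
in $\calU$ gives analytic curves $\Psi(t,w(t))$ and $H(t,w(t))$ that satisfy items 1--3. It remains to find a solution of \eqref{e:ode} on an interval $(0,\delta)$. If $w$ has no components, this is immediate.

\emph{Step 2: an approximate solution.}
Since $\calU$ is open, there is an integer $N\ge1$ such that $(\tau,w)\in\calU$ whenever $\|w-w^\circ\|\le2\tau^N$. Put $b=2N$. For a finite truncation $\bar w$ of $w^\circ$, set $\bar y=\Psi(\tau,\bar w)$ and $\bar\eta=H(\tau,\bar w)$. The residual
\[
r=\bar y'-X(\bar y)=D_w\Psi(\tau,\bar w)\,(\bar w'-F(\tau,\bar w))
\]
tends to zero as the truncation gets longer. Fix a truncation with $\|\bar w-w^\circ\|\le\tau^N$ and $\|r\|^2\le\tau^b$. By Lemma~\ref{l:key}, the jet of $(\bar y,\bar\eta)$ has $\calP(b-\frac12,b)$.

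Now $\bar w$, $\bar y$, $\bar\eta$ and $r$ are definable functions of a real variable. By transfer, there is $\delta>0$ such that the following hold for $0<t\le\delta$: the tube $\|w-\bar w(t)\|\le t^N$ lies in $\calU$, we have $\|r(t)\|^2\le t^b$, and the jet has $\calP(b-\frac12,b)$. We also take $\delta<\min\{t_1,\varepsilon,1/(2C_1)\}$.

\emph{Step 3: a solution in the tube.}
For $t_0\in(0,\delta)$, solve \eqref{e:ode} with $w(t_0)=\bar w(t_0)$. While $w$ is in the tube, $x=\Psi(t,w)$ solves \eqref{e:main}. Compare it with $(\bar y,\bar\eta)$. We have $W(t_0)=0$. Wherever $W\ge t^b$, Lemma~\ref{l:compare} gives
\[
t\dot W\le(b-\tfrac12)W+C_1t^{b+1}\le bW.
\]
Therefore $W\le t^b$, and
\[
\|w-\bar w\|^2\le\|x-\bar y\|^2\le t^{b+1}/\varepsilon<t^{2N}.
\]
So $w$ stays in the tube up to time $\delta$. Let $t_0\to0$. Since $\|F\|\le\kappa$, the Arzel\`a--Ascoli theorem yields a solution of \eqref{e:ode} in the tube on $(0,\delta)$.
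\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Under Assumption~\ref{a:main}, for every $x_0\in\Omega$ the inclusion \eqref{e:main} has exactly one maximal forward solution with $x(0)=x_0$. Moreover, for every time $t_0$ in its domain there is $\delta>0$ such that, on $(t_0,t_0+\delta)$, the solution is analytic and $\sign h(x(t))$ is constant.
\end{theorem}

\begin{proof}
Take $x_0=0$, with the normalizations of Section~\ref{s:model}. The curve $y^*$ of Lemma~\ref{l:true}, extended by $y^*(0)=0$, is a solution. Let $x$ be any solution with $x(0)=0$. For small $t$ we have $\|x(t)\|\le\kappa t$. Compare $x$ with $(y^*,\eta^*)$, for which $r=0$. By \eqref{e:D}, $W/t$ is bounded.

Let $b\in\frac14\mathbb Z\cap(1,C+1]$, and suppose that $W/t^{b-1/4}$ is bounded. We claim that $W\le t^b$. By Lemma~\ref{l:compare}, $W/t^{b-1/2}$ is nonincreasing on every interval on which $W>t^b$. If $W(s)>s^b$ at some time $s$, then going backward from $s$ we have
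\[
W(t)\ge W(s)(t/s)^{b-1/2}>s^{1/2}t^{b-1/2}\ge t^b.
\]
So this inequality persists on all of $(0,s]$. This contradicts the boundedness of $W/t^{b-1/4}$ and proves the claim.

After finitely many such steps, $W\le t^{C+1}$. By Lemma~\ref{l:compare} and $\calP(C,\infty)$, the function $W/t^C$ is nonincreasing. It is nonnegative and tends to zero as $t\to0$. Hence $W=0$, and $x=y^*$ for small $t$.

The argument applies at every point of $\Omega$, so two solutions cannot separate at any time. The last statement follows from Lemma~\ref{l:true}, applied at $x(t_0)$.
\end{proof}

\begin{remark}\label{r:manifold}
Assumption~\ref{a:main} is invariant under analytic changes of coordinates, so Theorem~\ref{th:main} holds on analytic manifolds. The maps $f$ and $L$ may also depend analytically on time: add a state with $\dot t=1$ and a diagonal entry $1$ to $L$.
\end{remark}

\section{Consequences for discontinuous protocols}\label{s:cons}

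In an implementation, the subgradient is evaluated with an error caused by sampling, delay, noise, hysteresis or a boundary layer. Uniqueness implies that all these errors have the same vanishing limit.

\begin{corollary}\label{c:robust}
Under Assumption~\ref{a:main}, let $x$ solve \eqref{e:main} on $[0,T]$. Let $\delta_k\to0$, and let $x^k$ be absolutely continuous functions on $[0,T]$ with $x^k(0)\to x(0)$ and
\[
\|\dot x^k-f(x^k)+L(x^k)Dh(x^k)^\top\sigma^k\|\le\delta_k.
\]
Here $\sigma^k(t)$ is measurable and lies in the convex hull of the subgradients of $\phi$ at points within distance $\delta_k$ of $h(x^k(t))$. Then $x^k\to x$ uniformly on $[0,T]$. In particular, solutions depend continuously on the initial state.
\end{corollary}

\begin{proof}
Stop $x^k$ when it leaves a compact neighborhood of $x([0,T])$. Along a subsequence, $x^k$ converges uniformly and $\sigma^k$ converges weakly to some $\sigma$. For each $q$, the inequality
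\[
\phi(q)\ge\phi(h(x^k))+\sigma^k\cdot(q-h(x^k))-O(\delta_k)
\]
passes to the limit. So $\sigma$ is a subgradient almost everywhere, and the limit of $x^k$ solves \eqref{e:main} up to the limiting stopping time. By Theorem~\ref{th:main}, it equals $x$. Hence no stopping occurs for large $k$, and the whole sequence converges.
\end{proof}

For a network, this corollary covers errors that are shared by the two ends of each link.

\begin{corollary}\label{c:attitude}
Consider any undirected graph.
\begin{enumerate}
\item The protocol \eqref{e:protocol} has a unique Filippov solution as long as $\|x_i\|<\pi$ for all $i$. If $\sum_i\|x_i(0)\|^2<\pi^2$, the solution exists for all $t\ge0$ and depends continuously on $x(0)$. If in addition $\psi$ is a norm and the graph is connected, then the bodies meet in finite time, at a constant attitude that is a continuous function of $x(0)$.
\item Let $A_1,\dots,A_n$ be positive definite matrices, which may represent misaligned actuators. The relative protocol
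\[
\dot R_i=R_i\hat\omega_i,\qquad
\omega_i=A_i\sum_{j\in N_i}\frac{(R_i^\top R_j-R_j^\top R_i)^\vee}{\|R_i-R_j\|_F}
\]
has a unique Filippov solution for all $t\ge0$ from every point of $SO(3)^n$.
\end{enumerate}
\end{corollary}

\begin{proof}
1. Uniqueness is Theorem~\ref{th:main}, with $h(x)=(x_i-x_j)_{\{i,j\}\in\mathcal E}$. The invariance and finite-time arguments are those of \cite{Wei}. Write $\dot x=-L_x\xi$. Then
\[
\tfrac{d}{dt}\tfrac12\|x\|^2=-x\cdot\xi\le V(0)-V(x)\le0,
\]
so the solution stays in a compact subset of $\{\|x\|<\pi\}$. Continuity follows from Corollary~\ref{c:robust}.

Now let $\psi$ be a norm, let the graph be connected, and let $\mathcal C$ be the consensus subspace. For some $\gamma>0$,
\[
\gamma\dist(x,\mathcal C)\le V(x)\le\|\xi\|\dist(x,\mathcal C).
\]
Thus $\dot V=-\xi\cdot L_x\xi\le-c\gamma^2$ outside $\mathcal C$, where $c>0$ can be chosen locally uniformly in $x(0)$. So $\mathcal C$ is reached by a time $T$ that is locally uniform in $x(0)$. Points of $\mathcal C$ are equilibria, and by uniqueness the solution stays there. The common attitude is given by $x_i(T)$, which is continuous in $x(0)$.

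2. The sum in the protocol is minus the body-frame gradient of $V=\sum_{\{i,j\}\in\mathcal E}\|R_i-R_j\|_F$. In an analytic chart with $\dot x=P(x)\omega$, the closed loop is \eqref{e:main} with $f=0$ and $L=P\,\mathrm{diag}(A_i)P^\top$. Apply Remark~\ref{r:manifold} and the compactness of $SO(3)^n$.
\end{proof}

The continuous protocols of Section~\ref{s:model} are included in item 1. For them, it supplies the forward uniqueness that is a standing assumption in finite-time stability theory \cite{Bhat}. The last corollary concerns general relay and reflected systems.

\begin{corollary}\label{c:relay}
\leavevmode
\begin{enumerate}
\item Let $f,G,h$ be analytic, and let the decoupling matrix $Dh(x)G(x)$ be positive definite. For every convex semialgebraic $\phi$, the conclusions of Theorem~\ref{th:main} hold for
\[
\dot x=f(x)+G(x)u,\qquad u\in-\partial\phi(h(x)).
\]
In particular, Filippov solutions are unique for $u=-\sign h(x)$ and for $u=-h(x)/\|h(x)\|$.
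\item Let $f,L$ be analytic with $L$ positive definite, and let $S$ be a closed convex semialgebraic set with normal cone $N_S$. Then $\dot x\in f(x)-L(x)N_S(x)$ has exactly one maximal solution in $S$ from each point of $S\cap\Omega$.
\end{enumerate}
\end{corollary}

\begin{proof}
1. The matrix $H=Dh$ has full row rank. Put
\[
L=G(HH^\top)^{-1}H+k\big(I-H^\top(HH^\top)^{-1}H\big).
\]
Then $LH^\top=G$. For $z=H^\top a+b$ with $Hb=0$, we have $z\cdot Lz=a\cdot HGa+b\cdot Ga+k\|b\|^2$. So $L$ is positive definite near any given point if $k$ is large, and the system has the form \eqref{e:main} there.

2. Work locally, and take $k>\sup\|f\|/c$ and $V=k\dist(\cdot,S)$. At points of $S$, we have $\partial V=\{\xi\in N_S:\|\xi\|\le k\}$. Along a solution in $S$, the multiplier $\xi$ satisfies $\xi\cdot\dot x=0$ almost everywhere. Thus $c\|\xi\|^2\le\xi\cdot f$, so $\|\xi\|<k$ and the solution also solves \eqref{e:main}. Conversely, the solution of \eqref{e:main} cannot leave $S$, because outside $S$ we have $\|\xi\|=k$ and $\dot V\le k\|f\|-ck^2<0$.
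\end{proof}

\section{Examples}\label{s:ex}

The first and third examples use the matrix
\[
L=\begin{pmatrix}1&-2\\2&1\end{pmatrix}.
\]
It is a positive multiple of the restriction of $L_{x_i}$ to the plane orthogonal to $x_i$ when $\|x_i\|=2\arctan2<\pi$.

\begin{example}[Smooth data are not enough]
We adapt Mandelbaum's construction \cite{Mandelbaum,Stewart} to a relay. Let $T(a,b)=2(b,-a)$, which commutes with $L$, and let $p_j=T^j(1,-2)$ for $j\in\mathbb Z$. For $j\ge1$, let $m(t)$ run along the segment from $p_{-j-1}$ to $p_{-j}$ during $[1/(j+1),1/j]$. Use a rescaled copy of one smooth increasing step function whose derivatives all vanish at both ends. Put $m(t)=0$ for $t\le0$. The $r$th derivative of $m$ on the $j$th interval is of size at most a constant times $2^{-j}j^{2r}$, so $m$ is $C^\infty$.

Put $q=Lm$. On the segment from $p_0=(1,-2)$ to $p_1=(-4,-2)$, only $m_1$ changes, and it decreases, while $q$ runs from $(5,0)$ to $(0,-10)$. By symmetry, on every segment $q_i\dot m_i\le0$ for $i=1,2$, and no $q_i$ or $\dot m_i$ changes sign. Hence the component-wise positive and negative parts $q^\pm$ and $(\dot m)^\pm$ are $C^\infty$.

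Put $\sigma^\pm=(1,1)-(\dot m)^\pm$. For small $t$, we have $\sigma^\pm\in\calF[\sign](q^\pm)$. Since $\dot q=L\dot m$,
\[
f(t):=\tfrac{d}{dt}q^++L\sigma^+=\tfrac{d}{dt}q^-+L\sigma^-.
\]
So $q^+$ and $q^-$ are different Filippov solutions of $\dot x=f(t)-L\sign x$ with $x(0)=0$, and $f$ is $C^\infty$.
\end{example}

\begin{example}[Definiteness and convexity are needed]
Let $J$ be the rotation of the plane by a right angle, so that $J+J^\top=0$, and let $V(x)=|x_1|$. Every curve $(0,at)$ with $|a|\le1$ solves $\dot x\in-J\partial V(x)$. For the nonconvex function $V(x)=-|x|$ on $\R$, both $t$ and $-t$ solve $\dot x\in-\partial V(x)$.
\end{example}

\begin{example}[The regularity is one-sided]
The solution of $\dot x=-L\sign x$ from $(0,1)$ moves with velocity $(1,-3)$ to $(1/3,0)$, then with velocity $(-3,-1)$ to $(0,-1/9)$, and so on. It reaches the origin at time $1/2$ after infinitely many switches. Thus switching times can accumulate just before a given time, although by Theorem~\ref{th:main} they cannot accumulate just after it.
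\end{example}

\section{Conclusion}\label{s:end}

For analytic systems driven by a convex semialgebraic potential, positive definiteness of the gain matrix implies forward uniqueness, without any symmetry. In particular, the signum attitude protocol on an undirected graph determines the motion as long as the rotation angles stay below $\pi$. The proof gives no modulus of continuity, and hence no rate for sampled implementations. It also does not cover directed graphs, where the protocol is no longer generated by a potential. These two questions are left for future work.

\end{document}
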